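# A Sharper Tool for NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a continuous nonlinear complementarity problem NCP($f$) on $R^n_+$ has no solution then, for every positive vector $u$, the problems NCP($f+\lambda u$), $\lambda>0$, have either arbitrarily large solutions that are non-isolated or of negative index, or a curve of solutions that goes to infinity as $\lambda$ decreases. For almost every $u$, the parameter $\lambda$ tends to zero along that curve, unless the curve contains arbitrarily large solutions that lie on a coordinate axis or are ill conditioned. For $n\ge2$, the admissible growth of the condition number is given by an exact integral test.

**AMS Classification.** 90C33, 47H11, 30C65

For a continuous function $f:R^n_+\to R^n$, the problem NCP($f$) asks for $z\ge0$ such that $f(z)\ge0$ and $z^Tf(z)=0$. It is written $f(z)\ge0\ \ [z]$. A classical route to existence is to fix a positive vector $u$ and study the problems

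$$f(z)+\lambda u\ge0\quad[z]\tag{1}$$

Bidard ([1], Theorem 1) shows that, if NCP($f$) has no solution, then (1) has solutions $(z_k,\lambda_k)$ with $\lambda_k>0$ and $z_k$ tending to infinity. He notes that his procedure is inconclusive when such $\lambda_k$ stay away from zero. Eaves' basic theorem of complementarity ([2]) gives an unbounded *connected* set of solutions. It extends to cones and set-valued maps ([10]), and exceptional families ([7],[11]) play the same role for other perturbations. To obtain a solution from these results, one has to rule out the unbounded family. Theorem 1 below keeps Bidard's assumptions and says what kind of family Eaves' connected set must contain. It can therefore be used when unbounded families do exist, and it gives conditions under which $\lambda_k$ tends to zero.

Three earlier ideas enter the proof. The first is the orientation of complementary paths, developed for piecewise linear problems in [3] and [12]. The second is Hadamard's integral condition for global inversion (see [6] for a form without derivatives, and [9] for global inversion in complementarity theory). The third is the length-area method behind Gross's star theorem ([5]). We use it through a covering argument of Gehring's type ([4]), under the growth condition that Zorich ([13]) found for quasiconformal maps. Here $f$ is only continuous: it need not be differentiable, open or locally injective.

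Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the associated matrix norm. Let $Z$ be the closed set of solutions $(z,\lambda)$ of (1) with $\lambda\ge0$. Let $C=C(u)$ be the connected component of $Z$ which contains $(0,\lambda)$ for all large $\lambda$. For $Y\subset R^n\times R$, we write $Y_\lambda=\{z;(z,\lambda)\in Y\}$.

The solutions of (1) are the zeros of $\Phi_\lambda(x)=\min(x,f(x^+)+\lambda u)$, $x\in R^n$, where the minimum and the positive part are taken componentwise. If a set $A$ of zeros is compact and relatively open in $\Phi_\lambda^{-1}(0)$, its index $\mathrm{ind}_\lambda A$ is the Brouwer degree of $\Phi_\lambda$ on a small neighbourhood of $A$. We use the following standard properties of the degree ([8]). The index is additive, and the empty set has index zero. If $I$ is a compact interval and $Y$ is a compact, relatively open subset of $\{(x,\lambda)\in R^n\times I;\Phi_\lambda(x)=0\}$, then $\mathrm{ind}_\lambda Y_\lambda$ is constant on $I$ (homotopy invariance).

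A solution $(z,\lambda)$ is called *well oriented* if $z$ is an isolated zero of $\Phi_\lambda$ and its index is nonnegative.

Let $z\ne0$ have support $\alpha=\{i;z_i>0\}$. Let $F_\alpha$ be the set of nonnegative vectors with support $\alpha$, viewed as an open subset of $R^\alpha$, and let $f_\alpha=(f_i)_{i\in\alpha}$. With $x$ and $y\neq z$ ranging over $F_\alpha$, put

$$\sigma(z)=\liminf_{y\to z}\frac{|f_\alpha(y)-f_\alpha(z)|}{|y-z|},\qquad
\kappa(z)=\limsup_{y\to z}\frac{\max_{|x-z|\le|y-z|}|f_\alpha(x)-f_\alpha(z)|}{|f_\alpha(y)-f_\alpha(z)|}$$

A quotient with zero denominator is read as $+\infty$. The first lemma interprets these notions when $f$ has a Jacobian.

**Jacobian Lemma.** *Let $(z,\lambda)$ solve (1), where $z\neq0$ has support $\alpha$, and let $\gamma=\{i;f_i(z)+\lambda u_i=0\}$. Assume that $f$ is differentiable at $z$ (relative to $R^n_+$) and that its Jacobian $J$ satisfies*

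$$\det J_{\beta\beta}>0\quad\text{whenever }\alpha\subset\beta\subset\gamma\tag{2}$$

*Then $(z,\lambda)$ is well oriented, $\sigma(z)=\|J_{\alpha\alpha}^{-1}\|^{-1}$, and $\kappa(z)$ is the condition number $\|J_{\alpha\alpha}\|\,\|J_{\alpha\alpha}^{-1}\|$.*

**Proof.** The two formulas follow from the first-order expansion of $f_\alpha$ on $F_\alpha$. For $d\in R^n$ and $t\in[0,1]$, let $d^t_i=d_i$ if $i\in\alpha$, and $d^t_i=(1-t)d_i^++td_i$ otherwise. Define $L^t_i(d)$ as $(Jd^t)_i$ for $i\in\alpha$, as $\min(d_i,(Jd^t)_i)$ for $i\in\gamma\setminus\alpha$, and as $d_i$ for $i\notin\gamma$. The maps $L^t$ are continuous and positively homogeneous, and $\Phi_\lambda(z+d)=L^0(d)+o(|d|)$.

The map $L^1$ is piecewise linear, and the determinant of each piece is one of the minors (2). Hence $L^1$ vanishes only at $0$, and its degree, computed at a generic value, is nonnegative. If $L^t(d)=0$, then $d_i\ge0$ for $i\notin\alpha$, so that $d^t=d$, $L^1(d)=0$ and $d=0$. Therefore $z$ is an isolated zero of $\Phi_\lambda$, and its index is the common degree of $L^0$ and $L^1$. ■

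**Curve Lemma.** *Assume that NCP($f$) has no solution and that, for some $r_0>0$, all points of $C$ with $|z|\ge r_0$ are well oriented. There exist $0\le\lambda_*<\lambda^*$ and a continuous map $z(\cdot)$ on $(\lambda_*,\lambda^*]$ such that $(z(\lambda),\lambda)\in C$ and $|z(\lambda)|\to\infty$ as $\lambda\downarrow\lambda_*$.*

**Proof.** Call *$\delta$-descent* a finite sequence of points of $C$, possibly reduced to one point, which starts in $\{|z|\le r_0\}$, has strictly decreasing values of $\lambda$, and has steps of length less than $\delta$. We first show that, for every $\delta>0$, the $\delta$-descents reach arbitrarily large values of $|z|$.

Suppose not. Let $Q$ be the closure of the set of their endpoints, and choose $r_1>r_0$ such that $|z|<r_1$ on $Q$. Choose $\Lambda>0$ such that $f(z)+\Lambda u$ is positive for $|z|\le r_1$, and consider the compact set

$$X=\{(z,\lambda)\in Z;\ |z|\le r_1,\ \lambda\le\Lambda\}$$

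We have $X_0=\emptyset$ and $X_\Lambda=\{0\}$. The latter set has index one, because $\Phi_\Lambda$ is the identity near $0$. Let $\Gamma\subset C$ be the component of $(0,\Lambda)$ in $X$. Like any component of a compact metric space, $\Gamma$ is the intersection of a decreasing sequence of sets $X^m$ which are open and closed in $X$. The compact set $D=\Gamma\cap Q$ contains $\Gamma\cap\{|z|\le r_0\}$. Since a descent can be prolonged by one step,

$$(z,\lambda)\in D,\quad(z',\lambda')\in\Gamma,\quad\lambda'<\lambda,\quad|(z',\lambda')-(z,\lambda)|<\delta\quad\Longrightarrow\quad(z',\lambda')\in D\tag{3}$$

Fix $\lambda\in[0,\Lambda]$. The compact set $\Gamma_\lambda\cap\{|z|\ge r_0\}$ consists of isolated zeros of $\Phi_\lambda$, so it is finite. Removing it from the sets $X^m_\lambda\cap\{|z|\ge r_0\}$ leaves a decreasing sequence of compact sets with empty intersection. These sets are therefore empty for large $m$. Put $D^m_\lambda=D_\lambda\cup(X^m_\lambda\cap\{|z|\le r_0\})$. For all large $m$, depending on $\lambda$,

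$$X^m_\lambda\setminus D^m_\lambda=\Gamma_\lambda\setminus D_\lambda,\quad\text{a finite set of well oriented solutions.}\tag{4}$$

The set $D^m_\lambda$ is compact and lies in $\{|z|<r_1\}$. By (4), it is relatively open in $\Phi_\lambda^{-1}(0)$. Thus $d_m(\lambda)=\mathrm{ind}_\lambda D^m_\lambda$ is defined for large $m$.

We claim that $\lambda$ has a neighbourhood $I$ in $[0,\Lambda]$ such that, for each $\lambda'\in I$ and all large $m$ (depending on $\lambda'$),

$$d_m(\lambda')\le d_m(\lambda),\quad\text{with equality if }\lambda'<\lambda\tag{5}$$

Let $U$ be an open neighbourhood of $D_\lambda\cup\{|z|\le r_0\}$ in $R^n$, so small that $\overline U$ lies in $\{|z|<r_1\}$ and misses the finite set $\Gamma_\lambda\setminus D_\lambda$. By compactness of $\Gamma$ and $D$, there is a compact interval $I$, a neighbourhood of $\lambda$ in $[0,\Lambda]$, with three properties:

- $\Gamma$ misses $\partial U\times I$;
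- $D_{\lambda'}\subset U$ for $\lambda'\in I$;
- every point of $\Gamma\cap(\overline U\times I)$ is at distance less than $\delta$ from $D_\lambda\times\{\lambda\}$.

For large $m$, the set $X^m$ also misses $\partial U\times I$. Homotopy invariance and (4) then give

$$\mathrm{ind}_{\lambda'}(X^m_{\lambda'}\cap U)=\mathrm{ind}_\lambda(X^m_\lambda\cap U)=d_m(\lambda)$$

By (4) at $\lambda'$, the set $X^m_{\lambda'}\cap U$ is the disjoint union of $D^m_{\lambda'}$ and $(\Gamma_{\lambda'}\setminus D_{\lambda'})\cap U$. The second set has nonnegative index, and by (3) it is empty if $\lambda'<\lambda$. This proves (5).

Let $W$ be the set of $\lambda\in[0,\Lambda]$ such that $d_m(\lambda)\ge1$ for all large $m$. It contains $\Lambda$. It is closed, by the inequality in (5), and its least element cannot be positive, by the equality. Hence $0\in W$, which contradicts $X_0=\emptyset$. The descents are therefore unbounded.

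For each integer $k>r_0+1$, take a $k^{-1}$-descent ending in $\{|z|\ge k\}$, and keep only the points which come after its last visit to $\{|z|\le r_0\}$. Linear interpolation gives a continuous map $z^k:[a^k,b^k]\to R^n$ with $|z^k(a^k)|\ge k$ and $r_0<|z^k(b^k)|\le r_0+1$. Its graph lies within $k^{-1}$ of the closed set $C\cap\{|z|\ge r_0\}$. The $b^k$ have an upper bound $\Lambda'$, because (1) has no nonzero solution with $|z|\le r_0+1$ when $\lambda$ is large. Extend each $z^k$ by constants to $[0,\Lambda']$, and regard it as a map into the sphere $R^n\cup\{\infty\}$.

These maps are equicontinuous. Otherwise, along a subsequence, there would be subintervals of $[a^k,b^k]$ shrinking to a point $\lambda$ whose images have spherical diameters bounded away from zero. A Hausdorff limit of these images would be a compact connected set with more than one point, contained in $(C_\lambda\cap\{|z|\ge r_0\})\cup\{\infty\}$. This is impossible, because the last set is countable: its finite points are isolated zeros of $\Phi_\lambda$.

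By Ascoli's theorem, we may assume that $z^k$ converges uniformly to a map $z(\cdot)$, that $a^k\to a$ and that $b^k\to\lambda^*$. Then $z(a)=\infty$ and $z(\lambda^*)\neq\infty$. Let $\lambda_*$ be the largest $\lambda\in[a,\lambda^*]$ with $z(\lambda)=\infty$. Since $C$ is closed, the restriction of $z(\cdot)$ to $(\lambda_*,\lambda^*]$ has the required properties. ■

The next lemma bounds the radial distance that such a curve can travel. Let $j\ge0$ be an integer, and let $\alpha$ have $p\ge2$ elements. Let $\omega_\alpha$ be the uniform probability on the unit sphere of $R^\alpha$. Define a second measure on that sphere by

$$\nu_{\alpha j}(A)=2^{-jp}\,\mathrm{vol}_p\left\{x\in F_\alpha;\ |x|\le2^{j+2},\ f_\alpha(x)\ne0,\ -f_\alpha(x)/|f_\alpha(x)|\in A\right\}$$

Its total mass is at most $4^n$. For $u_\alpha\ne0$, let $V_\eta$ be the set of unit vectors within distance $\eta$ of $u_\alpha/|u_\alpha|$, and put

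$$M_{\alpha j}(u)=\limsup_{\eta\to0}\frac{\nu_{\alpha j}(V_\eta)}{\omega_\alpha(V_\eta)},\qquad M_j(u)=\sum_{\alpha}M_{\alpha j}(u)$$

The sum runs over the sets $\alpha$ with at least two elements. By Lebesgue's differentiation theorem, $M_{\alpha j}$ coincides almost everywhere with the density of the absolutely continuous part of $\nu_{\alpha j}$. Under the standard Gaussian probability $G$ on $R^n$, the vector $u_\alpha/|u_\alpha|$ has law $\omega_\alpha$. Hence

$$\int M_j\,dG\le8^n\quad\text{for every }j\tag{6}$$

**Length-Area Lemma.** *Let $r=2^j$, $H>0$ and $0<a<b$. Let $z(\cdot)$ be continuous on $[a,b]$, with $(z(\lambda),\lambda)\in Z$ and $r\le|z(\lambda)|\le2r$. For $E\subset[a,b]$, let $\mu(E)$ be the outer Lebesgue measure of $\{|z(\lambda)|/r;\lambda\in E\}$. For a set $\alpha$ with $p\ge1$ elements, put*

$$E'_\alpha=\{\lambda;\ z(\lambda)\in F_\alpha,\ \sigma(z(\lambda))>(rH)^{-1}\},\qquad E''_\alpha=\{\lambda;\ z(\lambda)\in F_\alpha,\ \kappa(z(\lambda))<H\}$$

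*Then, with a constant $c_0$ which depends only on $n$,*

$$\mu(E'_\alpha)\le H|u|(b-a)\tag{7}$$

$$\mu(E''_\alpha)\le c_0\,\big(H\log(b/a)\big)^{(p-1)/p}M_{\alpha j}(u)^{1/p}\quad\text{if }p\ge2\tag{8}$$

**Proof.** For $\varepsilon>0$, let $E'(\varepsilon)$ be the set of $\lambda\in E'_\alpha$ for which $z=z(\lambda)$ satisfies

$$|y-z|\le rH\,|f_\alpha(y)-f_\alpha(z)|\quad\text{for all }y\in F_\alpha\text{ with }|y-z|\le\varepsilon$$

Let $E''(\varepsilon)$ be the set of $\lambda\in E''_\alpha$ for which $z=z(\lambda)$ satisfies $\min_{i\in\alpha}z_i>\varepsilon$ and

$$|f_\alpha(x)-f_\alpha(z)|\le H\,|f_\alpha(y)-f_\alpha(z)|\quad\text{for all }x,y\in F_\alpha\text{ with }|x-z|\le|y-z|\le\varepsilon$$

As $\varepsilon\downarrow0$, these sets increase to $E'_\alpha$ and $E''_\alpha$. Outer Lebesgue measure is continuous along increasing sequences of arbitrary sets, so it suffices to prove the bounds for a fixed $\varepsilon$. Put $\ell=\log(b/a)$, and divide $[a,b]$ into $N$ intervals whose endpoints have ratio $e^{\ell/N}$. Take $N$ so large that $z(\cdot)$ varies by at most $\varepsilon$ on each of them. By complementarity, $f_\alpha(z(\lambda))=-\lambda u_\alpha$ whenever $z(\lambda)\in F_\alpha$.

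If $\lambda,\lambda'\in E'(\varepsilon)$ belong to the same interval, then $|z(\lambda)-z(\lambda')|\le rH|u|\,|\lambda-\lambda'|$. Summing over the intervals gives (7).

For each interval $I$ which meets $E''(\varepsilon)$, choose $\lambda_I\in I\cap E''(\varepsilon)$ and put

$$\rho_I=\sup\{|z(\lambda)-z(\lambda_I)|;\ \lambda\in I\cap E''(\varepsilon)\}\le\varepsilon$$

The intervals with $\rho_I=0$ contribute nothing to $\mu(E''(\varepsilon))$ and are discarded. Let $B_I$ be the open ball of $R^\alpha$ with centre $z(\lambda_I)$ and radius $\rho_I$. It lies in $F_\alpha\cap\{|x|\le4r\}$. If $x\in B_I$, some $\lambda\in I\cap E''(\varepsilon)$ satisfies $|x-z(\lambda_I)|<|z(\lambda)-z(\lambda_I)|$. Consequently,

$$|f_\alpha(x)+\lambda_Iu_\alpha|\le H|\lambda-\lambda_I|\,|u_\alpha|\le\eta\,\lambda_I|u_\alpha|,\qquad\text{where }\eta=H(e^{\ell/N}-1)$$

For large $N$ we have $\eta<1$. Then $f_\alpha(x)\ne0$ and $-f_\alpha(x)/|f_\alpha(x)|\in V_{2\eta}$.

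By the finite Vitali covering lemma, there is a disjoint subfamily of the $B_I$ such that the concentric closed balls with tripled radii cover all the $\overline{B_I}$. Summing over that subfamily and using Hölder's inequality, we get

$$\mu(E''(\varepsilon))\le6\sum\frac{\rho_I}{r}\le6N^{(p-1)/p}\Big(\sum(\rho_I/r)^p\Big)^{1/p}\le6\Big(v_p^{-1}N^{p-1}\nu_{\alpha j}(V_{2\eta})\Big)^{1/p}$$

where $v_p$ is the volume of the unit ball of $R^p$. Now let $N\to\infty$. Since $N\eta\to H\ell$ and $\omega_\alpha(V_{2\eta})$ is at most a dimensional constant times $\eta^{p-1}$, we obtain (8). ■

Let $K:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing. We call $K$ *admissible* if

$$\Theta(r)=\int_1^r\frac{dt}{tK(t)}\longrightarrow\infty\quad\text{as }r\to\infty\tag{9}$$

Constant functions and $1+\log r$ are admissible.

**Theorem 1** *Let $f:R^n_+\to R^n$ be continuous, assume that NCP($f$) has no solution, and let $K$ be admissible. For every positive vector $u$, at least one of the following holds.*

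*(A) $C(u)$ contains points $(z_k,\lambda_k)$, with $\lambda_k>0$ and $|z_k|\to\infty$, such that $z_k$ is a non-isolated solution of NCP($f+\lambda_ku$) or an isolated solution of negative index.*

*(B) $C(u)$ contains a continuous curve $(z(\lambda),\lambda)$, $\lambda\in(\lambda_*,\lambda^*]$, with $\lambda_*\ge0$ and $|z(\lambda)|\to\infty$ as $\lambda\downarrow\lambda_*$. For some sequence $\lambda_k\downarrow\lambda_*$, the points $z_k=z(\lambda_k)$ satisfy*

$$\sigma(z_k)<\frac1{|z_k|\,K(|z_k|)}\tag{10}$$

*Moreover, for every positive $u$ outside a Lebesgue null set, which depends on $f$ and $K$, each curve as in (B) has at least one of the following properties.*

*(B1) $\lambda_*=0$ and, for some $c>0$, the inequality $\lambda\le\exp(-c\,\Theta(|z(\lambda)|))$ holds along a sequence $\lambda\downarrow0$.*

*(B2) The points $z_k$ in (10) can be chosen on a coordinate axis.*

*(B3) The points $z_k$ in (10) can be chosen with at least two positive components and $\kappa(z_k)>K(|z_k|)$.*

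**Proof.** Put $K_j=K(2^{j+1})$ and $T_k=\sum_{j=0}^kK_j^{-1}$. Since $K$ is nondecreasing and at least one,

$$\Theta(2^{k+1})\le1+T_k\tag{11}$$

and therefore $T_k\to\infty$.

As NCP($f$) has no solution, $\lambda$ is positive on $Z$. If (A) fails, the Curve Lemma provides a curve in $C(u)$ with $|z(\lambda)|\to\infty$ as $\lambda\downarrow\lambda_*$. Consider any such curve. For $j\ge0$ with $2^j>|z(\lambda^*)|$, put

$$a_j=\max\{\lambda;|z(\lambda)|=2^{j+1}\},\qquad b_j=\min\{\lambda\ge a_j;|z(\lambda)|=2^j\},\qquad\ell_j=\log(b_j/a_j)$$

Then $b_{j+1}\le a_j<b_j$, and both sequences tend to $\lambda_*$. The range of $|z(\lambda)|$ on $[a_j,b_j]$ is exactly $[2^j,2^{j+1}]$. We apply the Length-Area Lemma on that interval, with $r=2^j$ and $H=4K_j$, and note that $\mu([a_j,b_j])=1$. If $z=z(\lambda)\in F_\alpha$ violates (10), then $\lambda\in E'_\alpha$. If it satisfies $\kappa(z)\le K(|z|)$, then $\lambda\in E''_\alpha$.

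Suppose that (10) fails at $z(\lambda)$ for all $\lambda$ near $\lambda_*$. For large $j$, the sets $E'_\alpha$ then cover $[a_j,b_j]$, and (7) gives $K_j^{-1}\le2^{n+2}|u|(b_j-a_j)$. The right-hand side is summable, which contradicts $T_k\to\infty$. This proves the first assertion.

By (6) and Fatou's lemma, almost every $u$ satisfies

$$\liminf_{k\to\infty}\ \frac1{T_k}\sum_{j=0}^k\frac{M_j(u)}{K_j}<\infty\tag{12}$$

This condition does not refer to any curve. Fix a positive $u$ which satisfies it, and a curve for which (B2) and (B3) both fail. For $\lambda$ near $\lambda_*$, the point $z=z(\lambda)$ either violates (10), or has at least two positive components and satisfies $\kappa(z)\le K(|z|)$. Thus, for all $j$ beyond some $j_0$, the interval $[a_j,b_j]$ is covered by the sets $E'_\alpha$ and by the sets $E''_\alpha$ with $p\ge2$.

We have $b_j-a_j\le\lambda^*\ell_j$. Also, for $x,y\ge0$, $s\ge1$ and $p\ge2$,

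$$x^{(p-1)/p}y^{1/p}=(sx)^{(p-1)/p}(s^{1-p}y)^{1/p}\le sx+y/s$$

Adding the bounds (7) and (8) therefore gives

$$1\le c_1\big(sK_j\ell_j+M_j(u)/s\big)\qquad(j>j_0,\ s\ge1)$$

where $c_1$ does not depend on $j$ or $s$. By (12), there is a constant $c_2$ such that $\sum_{j\le k}M_j(u)/K_j\le c_2T_k$ for infinitely many $k$. For these $k$, divide by $K_j$ and sum over $j_0<j\le k$:

$$T_k-T_{j_0}\le c_1s\log(\lambda^*/a_k)+c_1c_2T_k/s$$

Take $s=\max(1,2c_1c_2)$ and $c=(4c_1s)^{-1}$. Then $\log(1/a_k)\ge2cT_k-O(1)$. By (11), we get $\log(1/a_k)\ge c\,\Theta(2^{k+1})$ for infinitely many $k$. Since $|z(a_k)|=2^{k+1}$ and $a_k\to\lambda_*$, it follows that $\lambda_*=0$ and that (B1) holds. ■

Both (A) and (B) imply that $C(u)$ is unbounded, so Theorem 1 contains Bidard's theorem and, for unsolvable problems, that of Eaves. If $f$ is differentiable, (A) implies that one of the minors (2) is nonpositive at each $z_k\neq0$. If $K$ is constant, (B1) says that $\lambda$ is bounded by a negative power of $|z|$ along a sequence.

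For every $n\ge2$, condition (9) is exact and the rate in (B1) is optimal up to the constant $c$. To see this, let $P$ be the matrix of the cyclic shift of the coordinates, so that $\det(-P)=-1$, and let $\mathbf 1=(1,\dots,1)^T$. Given positive $C^1$ functions $g$ and $h$ on $[1,\infty)$, define

$$f(z)=-g(r)\frac{Py}{|y|},\qquad y_i=z_i^{h(r)},\qquad r=|z|\ge1\tag{13}$$

Put $f(z)=|z|f(z/|z|)-(1-|z|)\mathbf 1$ for $0<|z|<1$, and $f(0)=-\mathbf 1$. This function is continuous, nonpositive and nowhere zero, so NCP($f$) has no solution. If $(z,\lambda)\in Z$ and $r>1$, then $z_i>0$ implies $(Py)_i>0$. The support of $z$ is thus invariant under the shift. Hence $z$ is positive, $f(z)=-\lambda u$ and $\lambda=g(r)/|u|$. In particular, (B2) never holds.

Take $h=1$ and $g=g_0e^{-\Theta}$, where $g_0>0$ and $K$ need not be admissible. With $x=z/r$, the Jacobian is

$$J=-P\Big(g'\,xx^T+\frac gr\,(\mathrm{Id}-xx^T)\Big),\qquad g'=-\frac g{rK}$$

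At the solutions with $r>1$, we obtain $\det J>0$, $\kappa(z)=K(r)$ and $\sigma(z)=g(r)/(rK(r))$. So (A) and (B3) fail for every $u$, while $\lambda=g_0e^{-\Theta(r)}/|u|$. If (9) holds, (B1) fails for every $c>1$. If (9) does not hold, choose $g_0=e^{\Theta(\infty)}$. Then $g\ge1$, so that (10) fails and $\lambda$ stays away from zero, for every $u$.

The null set cannot be omitted. In (13), take $g=1+1/r$, $h=1/(r+1)$ and $u=\mathbf 1$. The solutions with $r>1$ lie on the diagonal. There, $J=-r^{-2}P(\mathrm{Id}-2xx^T)$ has a positive determinant and condition number one, while $\lambda\to n^{-1/2}$. None of (A), (B1), (B2), (B3) holds for this $u$.

No case can be dropped either. The first example needs (B1). For $f(z)=-\mathbf 1-z$ we have $\sigma=1$, so only (A) holds. Finally, let $n=2$ and $f_i(z)=-1-(1+z_i)^{-1}$. The solutions of (1) are given by $\lambda u_i>1$ and $z_i=((\lambda u_i-1)^{-1}-1)^+$, and (A) and (B1) fail. Only (B2) holds if $u_2>2u_1$, and only (B3) holds if $u_1<u_2<2u_1$.

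Two existence results follow. The first uses a single vector $u$ and bounds the inverse Jacobian. The second uses almost all vectors $u$ and bounds only the condition number. In both, $J$ is the Jacobian at $z$ and $\alpha$ is the support of $z$.

**Corollary 1** *Let $f:R^n_+\to R^n$ be continuous, $u$ positive and $K$ admissible. Assume that, at every point of $C(u)$ with $\lambda>0$ and $|z|$ large enough, $f$ is differentiable, (2) holds and $\|J_{\alpha\alpha}^{-1}\|\le|z|K(|z|)$. Then NCP($f$) has a solution.*

**Proof.** Otherwise Theorem 1 would apply. But the Jacobian Lemma excludes both (A) and (10). ■

For instance, identify $z\in R^2_+$ with $\zeta=z_1+\mathrm iz_2$, and let $f(\zeta)=\zeta^5+q$. For every positive $u$ and all large $\lambda$, the number $-(q+\lambda u)$ has a fifth root in the open quadrant. Thus (1) always has an unbounded family of solutions, and the theorem of [1] gives no information. Corollary 1 applies, because $J$ is the multiplication by $5\zeta^4$, a number which is positive on both axes.

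**Corollary 2** *Let $f:R^n_+\to R^n$ be continuous, and differentiable for large $|z|$. Let $K$ be admissible, and let $e_1,\dots,e_n$ be the unit coordinate vectors. Assume that:*

*(i) for large $|z|$, $\det J_{\beta\beta}>0$ for every $\beta\supset\alpha$;*

*(ii) for large $|z|$, $\|J_{\alpha\alpha}\|\,\|J_{\alpha\alpha}^{-1}\|\le K(|z|)$;*

*(iii) for every $i$, $f_i(te_i)\to+\infty$ as $t\to+\infty$.*

*Then NCP($f+q$) has a solution for almost every $q\in R^n$.*

**Proof.** The set $S$ of vectors $q$ for which NCP($f+q$) has a solution is a countable union of closed sets, hence measurable. Let $q\notin S$, and apply Theorem 1 to $f+q$. By the Jacobian Lemma, (i) and (ii) exclude (A) and (B3). Assumption (iii) excludes (B2), since $f_i(z_k)+q_i=-\lambda_ku_i<0$ when $z_k$ lies on the $i$-th axis. So (B1) holds for almost every positive $u$, and for such $u$ we have $q+\lambda u\in S$ for all small $\lambda>0$.

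By dominated convergence, the proportion of the cube $q+(0,\lambda)^n$ occupied by $S$ tends to one as $\lambda\to0$. Thus no point of $R^n\setminus S$ is a density point of $R^n\setminus S$. By Lebesgue's density theorem, that set is null. ■

Corollary 2 asks for coercivity on the $n$ axes only, and exceptional vectors $q$ do occur. In complex notation, consider

$$f(\zeta)=\frac{\exp(\zeta^4)}{(\zeta+1+\mathrm i)^3}$$

We have $f'(\zeta)=(4+o(1))\exp(\zeta^4)$ as $|\zeta|\to\infty$, and $\zeta^4$ is real on both axes. Hence (i) and (ii) hold with $K=1$. Both $f_1(te_1)$ and $f_2(te_2)$ are asymptotic to $t^{-3}\exp(t^4)$, which gives (iii). On the real half-axis, origin included, the argument of $f$ lies in $[-3\pi/4,0)$, so $f_2<0$. On the imaginary half-axis it lies in $(-3\pi/2,-3\pi/4]$, so $f_1<0$. As $f$ has no zero in the open quadrant, NCP($f$) has no solution.

Theorem 1 gives necessary conditions for unsolvability, and we do not claim that they are sufficient. It does narrow down the case left undecided in [1]. For almost every $u$, if $\lambda$ is bounded away from zero on $C(u)$, then NCP($f$) has a solution unless $C(u)$ contains arbitrarily large solutions which are not well oriented, or which satisfy (10) and either lie on an axis or have a condition number greater than $K(|z|)$.
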